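\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal B}
\newcommand{\Ex}{\mathbf E}
\journal{}

\begin{document}

\begin{frontmatter}

\title{The cost of greedy metrics in orthogonal greedy learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Orthogonal greedy learning (OGL) sweeps through the whole dictionary for each atom that it selects. Xu, Lin, Zeng and Xu proposed to accept instead any atom whose correlation with the residual passes a threshold, and left open whether this has an essential advantage. We prove that it has one, and we determine its size. For targets in the convex hull of a dictionary in a Hilbert space, the worst-case error after $P$ sweeps is of order $P^{-1/2}$ for steepest or weak greedy selection, $P^{-1}$ for thresholds with a fixed order of the atoms, and $P^{-3/2}$ for thresholds with a fresh random order in each sweep. All three use $O(\varepsilon^{-2})$ atoms for error $\varepsilon$. More generally, for a target with coefficients $a$ in a $q$-smooth Banach space, the reshuffled scheme reaches error $\varepsilon$ in $O(1+\min_s\{s+\sigma_s(a)_q/\varepsilon\})$ sweeps, where $\sigma_s(a)_q$ is the best $s$-term error of $a$ in $\ell_q$. For large dictionaries in $\ell_q$, this is optimal for every $a$ among all randomized methods that test atoms in finite precision and read few of them in full. With $m$ noisy samples, the learning rate of OGL is attained in $O(m^{1/6})$ sweeps instead of about $m^{1/2}$.
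\end{abstract}

\end{frontmatter}

\section{Introduction}

In supervised learning with a dictionary, an unknown input-output relation is estimated by a linear combination of a few atoms from a large family. Greedy algorithms choose these atoms one at a time. Their accuracy as a function of the number of chosen atoms is well understood \cite{BCDD,DT,LS,SX}. When the dictionary is large, however, most of the work is spent on examining atoms that are not chosen. This paper asks how much of that work is necessary, and how the answer depends on the rule of choice.

\subsection{Elements of the cost of greedy learning}

Following Xu, Lin, Zeng and Xu \cite{XLZX}, we call the rule for choosing the next atom the \emph{greedy metric}. We judge it by two resources.

$\bullet$ The number of atoms. This controls the variance of the estimator and the cost of prediction. Orthogonal greedy learning (OGL) uses the steepest descent metric, and approximates a target in the convex hull of the dictionary within $\varepsilon$ by $O(\varepsilon^{-2})$ atoms \cite{DT}. Orthonormal dictionaries show that no metric does better.

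$\bullet$ The number of sweeps. For a dictionary of $n$ atoms, a \emph{sweep} is $n$ evaluations of a correlation. OGL spends one sweep per atom, and hence $O(\varepsilon^{-2})$ sweeps in all. So does the constructive approximate Carath\'eodory theorem of \cite{MLVW}.

\subsection{Motivations}

Building on Temlyakov's thresholding algorithms \cite{T08}, the authors of \cite{XLZX} call an atom \emph{active} if its normalized correlation with the residual is at least $\delta$, and allow any active atom to be selected. In their closing remark they ask what the essential advantage of this metric is. They suggest that taking the first active atom should accelerate OGL. The sequel \cite{XLZLX} reports large savings in experiments, but its worst-case bound is still one sweep per atom.

The difficulty is that a rejected atom can become active later, and there may be only one active atom at a time. This does not happen in submodular maximization, where threshold sweeps are a standard tool \cite{BV}. Lazy conditional gradient methods also accept any good enough atom \cite{BPZ}, but they may need a full search at each step. In the bounds for subsampled Frank--Wolfe methods, the saving per step is cancelled by the growth in the number of steps \cite{KPA}.

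Faster methods of a different kind are known. In a Euclidean space, approximation from a convex hull is a matrix game. Smoothing solves it in $\widetilde O(\varepsilon^{-1})$ passes \cite{N05}. Ball-oracle acceleration \cite{CJJS} and the recent deterministic method of Karmarkar, O'Carroll and Sidford \cite{KOS} reduce this to $\widetilde O(\varepsilon^{-2/3})$ for large $n$, where $\widetilde O$ hides powers of $\log n$ and $\log(1/\varepsilon)$. The exponent $2/3$ is optimal for matrix-vector queries \cite{KS,WF}. These are nested proximal methods, and their bounds depend on the coefficients of the target only through the $\ell_1$ norm.

\subsection{Our contributions}

We analyze the simplest use of thresholds: go through the atoms, accept each one that is active when it is visited, refit, and continue from the same place.

$\bullet$ We determine the cost of three greedy metrics in a Hilbert space. For targets in the convex hull, the following orders are sharp (Theorems \ref{weak}, \ref{fixed}, \ref{upper} and \ref{lower}).
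\begin{center}
\begin{tabular}{|l|c|c|}\hline
Greedy metric & Atoms & Sweeps\\ \hline
Steepest or weak descent & $\varepsilon^{-2}$ & $\varepsilon^{-2}$\\ \hline
Thresholds, one order (arbitrary or random) & $\varepsilon^{-2}$ & $\varepsilon^{-1}$\\ \hline
Thresholds, fresh random order in each sweep & $\varepsilon^{-2}$ & $\varepsilon^{-2/3}$\\ \hline
\end{tabular}
\end{center}
Thus the threshold metric attains the exponent of \cite{CJJS,KOS} with no acceleration mechanism, no logarithmic factor, and the optimal number of atoms.

$\bullet$ Our main result gives the optimal number of sweeps for \emph{each} coefficient sequence, in each geometry $\ell_q$, $1<q\le2$. The threshold metric attains it knowing only a bound on the $\ell_1$ norm (Theorems \ref{upper} and \ref{lower}). In a Hilbert space, coefficients in the unit ball of $\ell_\tau$, $0<\tau\le1$, require about $\varepsilon^{-2\tau/(2+\tau)}$ sweeps. For $\tau<1$ this improves on $\varepsilon^{-2/3}$ by a power.

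$\bullet$ If the convex hull has entropy numbers $O(j^{-\beta})$, then OGL has error $O(P^{-\beta})$ after $P$ sweeps \cite{SX}. We show that thresholds give $O(P^{-\beta-1})$, with the same bound on the number of atoms for a given error (Theorem \ref{entropy}). For noisy data, we attain the learning rate of \cite{BCDD} with the cube root of the number of sweeps (Theorem \ref{learning}).

The upper bound is a weighted form of Clarkson's observation \cite{Cl} that a set of violated constraints always contains part of an optimal solution. The lower bound uses Nesterov's chain \cite{N04}, hidden at random positions as in \cite{CJJS}.

\subsection{Organization}

Section 2 fixes the setting and the cost model. Section 3 treats steepest descent and thresholds in a fixed order. Section 4 treats reshuffling and the resulting learning system. Section 5 contains the proofs, and Section 6 concludes.

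\section{Preliminaries}

\subsection{Statistical learning theory}

Let $\mathbf z=(x_i,y_i)_{i=1}^m$ be independent samples from a distribution $\rho$ on $X\times[-M,M]$, with regression function $f_\rho$. Put
$$
\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
$$
We write $\langle f,g\rangle_m=\frac1m\sum_if(x_i)g(x_i)$ and regard the outputs as a vector $y$, so that $\mathcal E_{\mathbf z}(f)=\|y-f\|_m^2$. Truncation to $[-M,M]$ is denoted by $\pi_M$.

\subsection{Greedy learning}

Let $1<q\le2$ and $p=q/(q-1)$. A real Banach space $W$ is \emph{$(q,\gamma)$-smooth} if
\begin{equation}\label{smooth}
\|x+v\|^q\le\|x\|^q+q\|x\|^{q-1}F_x(v)+\gamma\|v\|^q\qquad(x\ne0),
\end{equation}
where $F_x$ is the functional of norm one with $F_x(x)=\|x\|$. A Hilbert space is $(2,1)$-smooth, with $F_x=\langle x,\cdot\rangle/\|x\|$. The space $L_s$ is $(s,2)$-smooth for $1<s\le2$ and $(2,s-1)$-smooth for $2\le s<\infty$; see \cite{Xu}. Put
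$$
C_W=2q\gamma^{1/q}.
$$
Then $C_W\ge1$, and $C_W=4$ in a Hilbert space.

A dictionary is a list $\mathcal D_n=(g_1,\dots,g_n)$ in $W$ with $\|g_i\|\le1$. Given a target $y$ and a set $S$ of indices, let $f_S$ be a fixed best approximation of $y$ from $\operatorname{span}\{g_i:i\in S\}$, and let $r_S=y-f_S$. For $0<\omega\le1$, the \emph{$\omega$-weak OGL} \cite{T00} starts from $S=\emptyset$ and repeatedly adds an index $i$ with
$$
|F_{r_S}(g_i)|\ge\omega\max_j|F_{r_S}(g_j)|.
$$
Steepest descent is the case $\omega=1$.

Except in the learning theorem, we assume that
\begin{equation}\label{target}
y=\sum_{i=1}^na_ig_i,\qquad \|a\|_1\le\B,
\end{equation}
where $\B$ is known and $a$ is not. Let $\sigma_s(a)_q$ be the $\ell_q$ norm of $a$ after its $s$ entries of largest modulus are removed. Our results are expressed through
$$
\Lambda_q(a,\varepsilon)=\min_{s=0,1,2,\dots}\Big\{s+\frac{\sigma_s(a)_q}{\varepsilon}\Big\}.
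$$
We use the standard bounds, valid for $s\ge1$ and $0<\tau\le1$,
\begin{equation}\label{stechkin}
\sigma_s(a)_q\le s^{1/q-1/\tau}\|a\|_\tau,\qquad \sigma_s(a)_2\le\frac{\|a\|_1}{2\sqrt s}.
\end{equation}

\subsection{The cost model}

The lower bounds apply to the following class of methods. Fix a precision $\theta>0$, as small as desired. A \emph{$(P,K)$-scheme} is a randomized procedure with unlimited memory and computing power. It knows $y$, and it accesses the dictionary through two kinds of adaptive queries.

$\bullet$ A \emph{test} names an index $i$ and any functional $F$ with $\|F\|\le1$. It returns $F(g_i)$, rounded to the nearest multiple of $\theta$.

$\bullet$ A \emph{read} names an index $i$ and returns $g_i$ exactly.

The scheme makes at most $nP$ queries, of which at most $K$ are reads. It outputs an element of the span of the atoms that it has read. Here $P$ and $K$ are positive integers.

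\section{The cost of greedy metrics in OGL}

We first show that the slowness of OGL is caused by its metric. No implementation removes it, and neither does a weakness parameter.

\begin{theorem}\label{weak}
Let $0<\omega\le1$, $N_0=\lfloor2/\omega^2\rfloor+1$ and $n\ge200P(K+8P)$, and let $d$ be sufficiently large. For every $(P,K)$-scheme there are a dictionary of $n+N_0$ unit vectors in $\ell_2^d$ and a target equal to the mean of $N_0$ of them with the following property. With probability at least $2/3$, every run of the $\omega$-weak OGL that selects only atoms read by the scheme has error at least $\omega/(5\sqrt P)$.
\end{theorem}

We now turn to thresholds. For $r_S\ne0$, call the index $i$ \emph{active} at $S$ if
\begin{equation}\label{active}
|F_{r_S}(g_i)|\ge\delta,\qquad\text{where }\ \delta=\frac{\|r_S\|}{2q\B}.
\end{equation}
If $r_S=0$, no index is active. In a Hilbert space, (\ref{active}) is the $\delta$-greedy threshold of \cite{XLZX}, with $\delta$ proportional to the current error.

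\medskip
\noindent\textbf{Algorithm 1 (threshold sweeps).}

\emph{Step 1 (Initialization).} Set $S=\emptyset$.

\emph{Step 2 (Sweep).} Choose an order of $1,\dots,n$ and visit the indices in that order. If the visited index is active at the current $S$, add it to $S$ and recompute $r_S$ before the next visit.

\emph{Step 3 (Iteration).} Repeat Step 2. If an accuracy $\varepsilon$ is prescribed, stop at the first moment when $\|r_S\|\le\varepsilon$.
\medskip

\begin{theorem}\label{fixed}
Let $W$ be a Hilbert space.

(i) Under (\ref{target}), for any choice of orders, the set $S$ obtained after $P$ sweeps satisfies
$$
\|r_S\|\le\min\Big\{\frac{4\B}{3P},\ \frac{4\B}{\sqrt{|S|}}\Big\}.
$$

(ii) For every $P$ there are a dictionary in $\ell_2$ and a target equal to the mean of two atoms with the following property. If $\B=1$ and one uniformly random order is used in all sweeps, then with probability at least $1/128$ the error after $P$ sweeps is at least $1/(400P)$.
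\end{theorem}

Part (i) is a deterministic quadratic speedup over OGL. Part (ii) shows that shuffling the dictionary once does not improve it.

\section{Reshuffled thresholding orthogonal greedy learning}

We write RTOGL for Algorithm 1 with an independent, uniformly random order in each sweep. The next two theorems are the main result of the paper.

\begin{theorem}\label{upper}
Let $W$ be $(q,\gamma)$-smooth, let (\ref{target}) hold, and let $\varepsilon>0$. RTOGL stops with at most $1+(C_W\B/\varepsilon)^p$ atoms, and the number $P_\varepsilon$ of sweeps that it begins satisfies
$$
\Ex P_\varepsilon\le2+\min_{s\ge0}\Big\{s+\frac{C_W\,\sigma_s(a)_q}{\varepsilon}\Big\}\le2+C_W\Lambda_q(a,\varepsilon).
$$
In a Hilbert space, $\Ex P_\varepsilon\le3+3(\B/\varepsilon)^{2/3}$.
\end{theorem}

\begin{theorem}\label{lower}
Let $1<q\le2$, $a_1\ge\dots\ge a_N>0$ and $n\ge25N(K+N)$, and let $d$ be sufficiently large. For every $(P,K)$-scheme there are a dictionary of $n$ unit vectors in $\ell_q^d$ and a target $y=\sum_{j\le N}a'_jg_{i_j}$, with distinct $i_j$ and $0\le a_j'\le a_j$, for which the output $f$ satisfies
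$$
\|y-f\|\ge\frac{\sigma_{8P}(a)_q}{32P}
$$
with probability at least $2/3$. In particular, a scheme that attains error $\varepsilon$ with probability greater than $1/3$ on all such instances has
$$
P\ge\Lambda_q(a,\varepsilon)/40 .
$$
\end{theorem}

The two bounds hold in the same model: if $\theta\le\varepsilon/(4q\B)$, then Theorem \ref{upper} remains true with rounded tests, with at most $2^p$ times as many atoms (see its proof). Since $\Lambda_q(a',\varepsilon)\le\Lambda_q(a,\varepsilon)$, the optimal number of sweeps is of order $1+\Lambda_q(a,\varepsilon)$ for every $a$.

For example, suppose that $\|a\|_\tau\le1$ with $0<\tau\le1$. By (\ref{stechkin}), $O(P)$ sweeps give error $P^{-1/\tau-1/p}$. Theorem \ref{lower} with $16P$ equal coefficients shows that this order is sharp. For an $s$-sparse target, the expected number of sweeps is at most $s+2$ for every $\varepsilon$, with no incoherence assumption. This covers the hard instances of Theorems \ref{weak} and \ref{fixed}.

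The same algorithm also benefits from compactness of the dictionary. Let $\epsilon_j$ be the infimum of the radii for which $2^j$ balls cover the convex hull of $\{\pm g_1,\dots,\pm g_n\}$.

\begin{theorem}\label{entropy}
Let $W$ be a Hilbert space, let (\ref{target}) hold, and suppose that $\epsilon_j\le Aj^{-\beta}$ for all $j\ge1$, where $\beta\ge1/2$. Then RTOGL stops with at most $C(A\B/\varepsilon)^{1/\beta}$ atoms, and
$$
\Ex P_\varepsilon\le1+C(A\B/\varepsilon)^{1/(\beta+1)},
$$
where $C$ depends only on $\beta$.
\end{theorem}

For any finite family of $\mathrm{ReLU}^k$ neurons with bounded parameters on a bounded domain in $\mathbf R^D$, one can take $\beta=\frac12+\frac{2k+1}{2D}$ in $L_2$, with $A$ independent of $n$ \cite{LS,SX}.

With noisy data the residual does not tend to zero, so we prescribe the thresholds in advance. Let $0<t<1$. Put $\eta_j=2^{-j}M^2$, and let $J$ be the least positive integer with $\eta_J\le M\B\sqrt{\log(nm)/m}$.

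\medskip
\noindent\textbf{Algorithm 2 (RTOGL for noisy data).} Work with $\langle\cdot,\cdot\rangle_m$ and start from $S=\emptyset$. In stage $j=1,\dots,J$, perform reshuffled sweeps in which $i$ is active if
$$
|\langle r_S,g_i\rangle_m|\ge\eta_j/(2\B).
$$
End the stage as soon as it has added $\lceil8\B^2/\eta_j\rceil$ atoms or completed
$$
\big(J-j+\lceil\log_2(6/t)\rceil\big)\,\big\lceil9(\B^2/\eta_j)^{1/3}\big\rceil
$$
sweeps. After stage $J$, output $f_{\mathbf z}=f_S$.
\medskip

\begin{theorem}\label{learning}
Let $m\ge2$ and $\sup_x|g_i(x)|\le1$. Suppose that $\sup_x|f_\rho(x)-h(x)|\le\Delta$ for some $h=\sum_ia_ig_i$ with $\|a\|_1\le\B$, where $M\le\B\le M\sqrt{m/\log(nm)}$. Put
$$
\kappa=\frac{\B}{M}\sqrt{\frac m{\log(nm)}}.
$$
Algorithm 2 selects at most $36\kappa$ atoms and makes at most $C\kappa^{1/3}\log(2/t)$ sweeps. With probability at least $1-t$,
$$
\mathcal E(\pi_Mf_{\mathbf z})-\mathcal E(f_\rho)\le4\Delta^2+CM\B\sqrt{\frac{\log(nm)}m}+\frac{CM^2}m\log\frac2t .
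$$
Here $C$ is an absolute constant.
\end{theorem}

The class $\mathcal L_1^r$ of \cite{XLZX} corresponds to $\Delta=\B n^{-r}$. The rate is the one known for OGL \cite{BCDD}. It is the optimal rate of convex aggregation when $n\ge m^{c}$ for a fixed $c>1/2$ \cite{Ts}. What is new is the cost, since the guarantee for OGL requires about $\kappa$ sweeps. We do not use the generalization bound of \cite{XLZX}. Lemma 6.2 there compares the empirical risk with $2\mathcal E_{\mathbf z}(h)$, whereas noisy data require the factor $1$.

\section{Proofs}

\subsection{One greedy step}

Put
$$
\Phi(S)=\frac{\|r_S\|^q}q,\qquad c_i(S)=\|r_S\|^{q-1}|F_{r_S}(g_i)|,
$$
with $c_i(S)=0$ if $r_S=0$. In a Hilbert space $c_i(S)=|\langle r_S,g_i\rangle|$. Condition (\ref{active}) reads $c_i(S)\ge\Phi(S)/(2\B)$. The first lemma collects classical estimates \cite{DT,T08} in the form that we need. It does not assume (\ref{target}).

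\begin{lemma}\label{step}
We have $c_i(S)=0$ for $i\in S$. For every $i$ and every $h=\sum_la_lg_l$,
\begin{align}
\Phi(S)-\Phi(S\cup\{i\})&\ge\frac{c_i(S)^p}{p\gamma^{p-1}},\label{decrease}\\
\Phi(S)-\frac{\|y-h\|^q}q&\le\sum_l|a_l|\,c_l(S).\label{dual}
\end{align}
Moreover, let $S_j=S_{j-1}\cup\{i_j\}$ for $j=1,\dots,k$, and let $E_j=\Phi(S_j)-\|y-h\|^q/q$. If $E_k>0$, then
\begin{equation}\label{energy}
\bigg(\sum_{j=1}^k\Big(\frac{2c_{i_j}(S_{j-1})}{E_{j-1}}\Big)^p\bigg)^{1/p}\le\frac{C_W}{(qE_k)^{1/q}}.
\end{equation}
\end{lemma}

\begin{proof}
For the first three claims we may assume that $r=r_S\ne0$. For $\lambda\ge0$ and a suitable sign, (\ref{smooth}) gives
$$
\|r\pm\lambda g_i\|^q/q\le\Phi(S)-\lambda c_i(S)+\gamma\lambda^q/q .
$$
The choice $\lambda=(c_i(S)/\gamma)^{p-1}$ proves (\ref{decrease}). For $i\in S$ it follows that $c_i(S)=0$. Hence $F_r(f_S)=0$, and Young's inequality gives
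$$
\|r\|^q=\|r\|^{q-1}\big(F_r(y-h)+F_r(h)\big)\le\frac{\|r\|^q}p+\frac{\|y-h\|^q}q+\sum_l|a_l|c_l(S).
$$
This is (\ref{dual}). Finally, by (\ref{decrease}),
$$
\sum_{j=1}^k\frac{c_{i_j}(S_{j-1})^p}{E_{j-1}^p}
\le p\gamma^{p-1}\sum_{j=1}^k\frac{E_{j-1}-E_j}{E_{j-1}^p}
\le p\gamma^{p-1}\int_{E_k}^\infty\frac{du}{u^p}=q\Big(\frac\gamma{E_k}\Big)^{p-1}.
$$
Taking $p$-th roots gives (\ref{energy}).
\end{proof}

In Algorithm 1, take $h=y$. Each ratio on the left of (\ref{energy}) is then at least $1/\B$. Therefore, at every moment and for any orders,
\begin{equation}\label{atoms}
\|r_S\|\le C_W\B\,|S|^{-1/p}.
\end{equation}

\subsection{Reshuffled sweeps}

We generate the orders in continuous time. Let $U_{\ell,i}$ be independent and uniform on $(0,1)$, and let sweep $\ell$ visit index $i$ at time $\ell-1+U_{\ell,i}$. We allow any initial set $S_0$ and any deterministic rule that assigns to $S$ a set $\mathcal A(S)$ of active indices disjoint from $S$. For the analysis, the process is never stopped. Let $S(u)$ be the selected set just before time $u$. Let $i_1,i_2,\dots$ be the accepted indices in order, and let $S_j=S_{j-1}\cup\{i_j\}$.

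The next lemma says that an index is accepted at rate at least one while it is active. Its proof is a leave-one-out argument, in the spirit of the sampling lemma of \cite{GW}.

\begin{lemma}\label{sampling}
Let $\varphi(i,S)\ge0$ vanish unless $i\in\mathcal A(S)$. Then
$$
\Ex\int_0^\infty\sum_{i=1}^n\varphi(i,S(u))\,du\le\Ex\sum_{j\ge1}\varphi(i_j,S_{j-1}).
$$
\end{lemma}

\begin{proof}
Fix $\ell$ and $i$, and condition on all the variables except $U_{\ell,i}$. They determine the process $S^-(u)$ in which the visit to $i$ in sweep $\ell$ is omitted. At the time $v=\ell-1+U_{\ell,i}$ we have $S(v)=S^-(v)$. So this visit contributes $\varphi(i,S^-(v))$ to the sum on the right, the value being zero if $i$ is rejected. The conditional expectation of the contribution is
$$
\int_{\ell-1}^\ell\varphi(i,S^-(u))\,du .
$$
For each $u\in(\ell-1,\ell)$, either $S(u)=S^-(u)$, or $i$ was accepted at the time $v<u$. In the second case $i\in S(u)$ and $\varphi(i,S(u))=0$. In both cases $\varphi(i,S(u))\le\varphi(i,S^-(u))$. Take expectations and sum over $\ell$ and $i$.
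\end{proof}

We apply this with a function $\varphi$ that weights each atom by its unknown coefficient. While the error is large, the active atoms have total weight at least one. But each atom is accepted only once, and so the total weight that can ever be collected is small.

\begin{lemma}\label{hitting}
Let $h=\sum_ia_ig_i$ with $\|a\|_1\le\B$, let $E(S)=\Phi(S)-\|y-h\|^q/q$, and let $\eta>0$. Suppose that, whenever $E(S)>\eta$, every $i$ with $c_i(S)\ge E(S)/(2\B)$ belongs to $\mathcal A(S)$. Let $T=\inf\{u\ge0:E(S(u))\le\eta\}$. Then, for every $S_0$ and every integer $s\ge0$,
$$
\Ex T\le1+s+\frac{C_W\,\sigma_s(a)_q}{(q\eta)^{1/q}}.
$$
\end{lemma}

\begin{proof}
Define
$$
\varphi(i,S)=\min\Big\{1,\ \frac{2|a_i|\,c_i(S)}{E(S)}\Big\}\quad\text{if }E(S)>\eta\text{ and }i\in\mathcal A(S),
$$
and $\varphi(i,S)=0$ otherwise. Suppose that $E(S)>\eta$. The inactive indices contribute at most $E(S)/2$ to the right side of (\ref{dual}), so the active ones contribute at least $E(S)/2$. Hence $\sum_i\varphi(i,S)\ge1$, and Lemma \ref{sampling} gives
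\begin{equation}\label{collect}
\Ex T\le\Ex\sum_{j=1}^k\varphi(i_j,S_{j-1}),
\end{equation}
where $k$ is the number of acceptances made from a set with $E>\eta$.

We bound this sum on every path. The last term is at most $1$. The terms belonging to the $s$ largest coefficients contribute at most $s$, because the $i_j$ are distinct. For the same reason, the coefficients in the other terms have $\ell_q$ norm at most $\sigma_s(a)_q$. Since $E(S_{k-1})>\eta$, H\"older's inequality and (\ref{energy}) bound these terms by
$$
\sigma_s(a)_q\bigg(\sum_{j=1}^{k-1}\Big(\frac{2c_{i_j}(S_{j-1})}{E(S_{j-1})}\Big)^p\bigg)^{1/p}\le\frac{C_W\,\sigma_s(a)_q}{(q\eta)^{1/q}} .
$$
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Before the last acceptance the error exceeds $\varepsilon$, so (\ref{atoms}) gives the bound on the number of atoms. Apply Lemma \ref{hitting} with $h=y$ and $\eta=\varepsilon^q/q$, and note that $P_\varepsilon\le T+1$. This gives the bound on $\Ex P_\varepsilon$. In a Hilbert space, take $s=\lceil(\B/\varepsilon)^{2/3}\rceil$ and use (\ref{stechkin}).

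With rounded tests, accept $i$ when the rounded value has modulus at least $\delta-\theta/2$. This is a deterministic rule, and it accepts every index satisfying (\ref{active}). While $\|r_S\|>\varepsilon$ we have $\theta\le\delta/2$, so every accepted index has $|F_{r_S}(g_i)|\ge\delta/2$. Thus Lemma \ref{hitting} still applies, and (\ref{atoms}) holds with $2\B$ in place of $\B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{entropy}]
We use the volume estimate of Li and Siegel \cite[Lemma 2.1]{LS}. For any atoms $v_1,\dots,v_j$,
\begin{equation}\label{volume}
\Big(\prod_{l=1}^j\operatorname{dist}\big(v_l,\operatorname{span}\{v_1,\dots,v_{l-1}\}\big)\Big)^{1/j}\le(j!\,V_j)^{1/j}\epsilon_j\le5\sqrt j\,\epsilon_j,
\end{equation}
where $V_j\le(2\pi e/j)^{j/2}$ is the volume of the Euclidean unit ball.

For $R\in\{2\varepsilon,4\varepsilon,8\varepsilon,\dots\}$, consider the group of acceptances made from sets with $R/2<\|r_S\|\le R$. An accepted atom has correlation $c=bw$, where $w$ is its distance from the current span and $b^2$ is the resulting decrease of $\|r_S\|^2$. Within the group, $\sum b^2\le R^2$. Hence, for any $j$ members, the geometric mean of the $b$'s is at most $R/\sqrt j$. By (\ref{volume}), that of the $w$'s is at most $5\sqrt j\,\epsilon_j$, since enlarging a span only decreases the distance to it. So the $j$-th largest correlation in the group is at most $5RAj^{-\beta}$.

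Put $x=80A\B/R$. By (\ref{active}), every correlation in the group exceeds $R^2/(16\B)$. The group therefore has at most $x^{1/\beta}$ members. Next, consider (\ref{collect}) with $h=y$ and $\eta=\varepsilon^2/2$. In the group we have $\varphi\le\min\{1,16|a_i|c/R^2\}$. Use the first bound for the $s-1$ largest correlations and the second for the others, with $s=\lceil x^{1/(\beta+1)}\rceil$. The group contributes at most
$$
s-1+xs^{-\beta}\le2x^{1/(\beta+1)}.
$$
Summing the two geometric series over $R$ proves the theorem.
\end{proof}

\subsection{The generalization error}

We need the following standard result.

\begin{lemma}[{\cite[Theorems 9.4, 9.5 and 11.4]{GKKW}}]\label{concentration}
Let $M=1$ and $\alpha,\nu>0$, and let $\mathcal F$ be a class of functions with values in $[-1,1]$. Let $\mathcal N(u)$ be the supremum of its empirical $L_1$ covering numbers at radius $u$. With probability at least $1-14\mathcal N(\nu/40)e^{-\alpha m/2568}$, all $f\in\mathcal F$ satisfy
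$$
\mathcal E(f)-\mathcal E(f_\rho)\le2\big(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)\big)+\alpha+\nu .
$$
If $\mathcal F$ consists of the truncations of the elements of a linear space of dimension at most $k$, then $\mathcal N(u)\le(C/u)^{2(k+1)}$ for $u<1/4$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{learning}]
The assumptions give $\kappa\ge1$ and $\kappa\le\B^2/\eta_J\le2\kappa$. The number of atoms is at most $\sum_j9\B^2/\eta_j\le36\kappa$. The number of sweeps is at most
$$
\sum_{j=1}^J\big(J-j+\lceil\log_2(6/t)\rceil\big)\,10\,(2\kappa)^{1/3}\,2^{-(J-j)/3}\le C\kappa^{1/3}\log\frac2t .
$$

Condition on $\mathbf z$, and put $E(S)=(\|r_S\|_m^2-\|y-h\|_m^2)/2$. Initially $E\le\eta_0$. Suppose that $E\le\eta_{j-1}=2\eta_j$ when stage $j$ begins. By (\ref{decrease}), each acceptance in this stage lowers $E$ by at least $\eta_j^2/(8\B^2)$. So $E\le\eta_j$ if the stage adds its full quota of atoms.

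Otherwise the stage coincides with the process without a quota, to which Lemma \ref{hitting} applies with $\eta=\eta_j$. Put $x=\B^2/\eta_j\ge1$ and $s=\lceil x^{1/3}\rceil$. By (\ref{stechkin}), from any starting set,
$$
\Ex T\le2+(1+\sqrt2)x^{1/3}\le\tfrac92x^{1/3}.
$$
By Markov's inequality, each block of $\lceil9x^{1/3}\rceil$ sweeps reaches $E\le\eta_j$ with conditional probability at least $1/2$. Stage $j$ therefore fails with probability at most $2^{j-J}t/6$. Summing over $j$, with probability at least $1-t/3$ we have
\begin{equation}\label{hyp}
\mathcal E_{\mathbf z}(\pi_Mf_{\mathbf z})\le\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(h)+2\eta_J .
\end{equation}

Next, $\mathcal E_{\mathbf z}(h)-\mathcal E_{\mathbf z}(f_\rho)=\|h-f_\rho\|_m^2+2\langle y-f_\rho,f_\rho-h\rangle_m$. The last term is a mean of independent centered variables bounded by $4M\Delta$. By Hoeffding's inequality, with probability at least $1-t/3$,
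\begin{equation}\label{approx}
\mathcal E_{\mathbf z}(h)-\mathcal E_{\mathbf z}(f_\rho)\le\Delta^2+4M\Delta\sqrt{\frac{2\log(3/t)}m}\le2\Delta^2+\frac{8M^2}m\log\frac3t .
\end{equation}

Finally, $f_{\mathbf z}$ lies in one of at most $n^k$ fixed spaces of dimension at most $k=\lfloor36\kappa\rfloor$. Rescale by $M$ and apply Lemma \ref{concentration} to the truncated union of these spaces, with $\nu=1/m$. With probability at least $1-t/3$,
$$
\mathcal E(\pi_Mf_{\mathbf z})-\mathcal E(f_\rho)\le2\big(\mathcal E_{\mathbf z}(\pi_Mf_{\mathbf z})-\mathcal E_{\mathbf z}(f_\rho)\big)+CM^2\,\frac{\kappa\log(nm)+\log(2/t)}m .
$$
Inserting (\ref{hyp}) and (\ref{approx}) completes the proof.
\end{proof}

\subsection{Sweeps in a fixed order}

\begin{proof}[Proof of Theorem \ref{fixed}]
(i) The second bound is (\ref{atoms}). For the first, let $r^\ell$ and $H_\ell$ be the residual and the selected span after $\ell$ sweeps. Put $R_\ell=\|r^\ell\|$, and assume that $R_P>0$. Let $Q_\ell$ be the orthogonal projection onto $H_\ell\ominus H_{\ell-1}$, and put
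$$
b_\ell=(R_{\ell-1}^2-R_\ell^2)^{1/2},\qquad w_\ell=\sum_i|a_i|\,\|Q_\ell g_i\|.
$$
The ranges of the $Q_\ell$ are mutually orthogonal. The inequalities of Minkowski and Bessel therefore give $(\sum_\ell w_\ell^2)^{1/2}\le\B$.

Let $r'$ be the residual just after the visit to $i$ in sweep $\ell$. Whether or not $i$ was accepted, $|\langle r',g_i\rangle|\le R_{\ell-1}^2/(4\B)$. The vector $r^{\ell-1}-r'$ lies in the range of $Q_\ell$ and has norm at most $b_\ell$. Hence
$$
|\langle r^{\ell-1},g_i\rangle|\le\frac{R_{\ell-1}^2}{4\B}+b_\ell\|Q_\ell g_i\| .
$$
Since $R_{\ell-1}^2=\sum_ia_i\langle r^{\ell-1},g_i\rangle$, we obtain $\frac34R_{\ell-1}^2\le b_\ell w_\ell$. By the Cauchy--Schwarz inequality,
$$
\frac{3P}4\le\sum_{\ell=1}^Pw_\ell\frac{b_\ell}{R_{\ell-1}^2}\le\B\bigg(\sum_{\ell=1}^P\Big(\frac1{R_\ell^2}-\frac1{R_{\ell-1}^2}\Big)\bigg)^{1/2}\le\frac{\B}{R_P}.
$$

(ii) We construct atoms that are accepted at an almost constant rate. They act as a clock, which makes the two useful atoms inactive whenever these are visited.

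Let $D=2048(P+1)$ and $L=D(P+1)$, and let $u_0,\dots,u_L$ be orthonormal. Let $\chi$ be a $1$-periodic, $4$-Lipschitz function equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\frac34]$. The dictionary consists of $D-1$ copies of each $v_j=(u_{j-1}-u_j)/\sqrt2$, $1\le j\le L$, and of
$$
g=\frac12\sum_{j=1}^L\Big(\chi\Big(\frac jD\Big)-\chi\Big(\frac{j-1}D\Big)\Big)u_j,\qquad g'=\frac{u_0}2-g .
$$
Since $\|g\|^2\le4L/D^2=1/512$, all norms are at most one. Let $y=(g+g')/2=u_0/4$. After $v_1,\dots,v_j$ have been selected, the residual is $r_j=(u_0+\dots+u_j)/(4(j+1))$. It is orthogonal to all $v_l$ with $l\ne j+1$, and
$$
\langle r_j,v_{j+1}\rangle=\frac1{4\sqrt2(j+1)}>\frac{\|r_j\|^2}4,
$$
$$
\langle r_j,g\rangle=\frac{\chi(j/D)}{8(j+1)},\qquad\langle r_j,g'\rangle=\frac{1-\chi(j/D)}{8(j+1)}.
$$

Give each atom an independent uniform phase $U\in(0,1)$, and visit it at the times $U,U+1,\dots$. First omit $g$ and $g'$. Then $v_1,v_2,\dots$ are accepted in turn, at times $t_1<t_2<\cdots$; put $t_0=0$. The phases of the copies of $v_j$ are independent of $t_1,\dots,t_{j-1}$. So the increments $t_j-t_{j-1}$ are independent, and each is distributed as the minimum of $D-1$ uniform variables. Such a minimum has mean $1/D$ and variance at most $1/D^2$. By Kolmogorov's inequality, with probability at least $1-1024L/D^2=1/2$,
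$$
\max_{j\le L}|t_j-j/D|\le1/32 .
$$
On this event, at each time $u\le P$ the number $j$ of accepted atoms satisfies $j<L$ and $|j/D-u|\le1/16$.

Independently, with probability $1/64$, the phase of $g$ lies in $[\frac1{16},\frac3{16}]$ and that of $g'$ lies in $[\frac9{16},\frac{11}{16}]$. If both events occur, then $g$ and $g'$ are orthogonal to the residual at each of their visits up to time $P$. Restoring them does not change the run. The error after $P$ sweeps is then at least $1/(4\sqrt L)\ge1/(400P)$.
\end{proof}

\subsection{Lower bounds for all schemes}

Theorems \ref{weak} and \ref{lower} use the same random dictionary. Put $L=8P$. Let $u_{1,0},\dots,u_{R,0}$ be fixed unit vectors of $\ell_q^d$ supported on the first $d_0$ coordinates, and let the target be a fixed vector with support in these coordinates. Draw the following variables independently:

$\bullet$ vectors $u_{b,j}$ $(b\le R,\ 1\le j<L)$ and $w_i$ $(i\le n)$, uniformly from the remaining $d-d_0$ coordinate vectors;

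$\bullet$ positions $I_{b,j}$ $(b\le R,\ 1\le j\le L)$, uniformly from $\{1,\dots,n\}$.

\noindent\emph{Chain} $b$ consists of the \emph{links}
$$
v_{b,j}=2^{-1/q}(u_{b,j-1}-u_{b,j})\quad(1\le j<L),\qquad v_{b,L}=u_{b,L-1}.
$$
A \emph{collision} is an equality between two of the drawn vectors or two of the positions. If there is none, put $v_{b,j}$ at position $I_{b,j}$, and put $w_i$ at each remaining position $i$. All these atoms are unit vectors. If there is a collision, use any fixed dictionary.

\begin{lemma}\label{chain}
Let $n\ge25RL(K+RL)$, and let $d$ be sufficiently large in terms of $n$, $P$, $\theta$, $q$ and $d_0$. For every $(P,K)$-scheme there is an event $G$ of probability at least $0.95$, on which there is no collision, such that for each $b$,
$$
\operatorname{Prob}\{G\text{ occurs and all links of chain }b\text{ are read}\}\le e^{-2}.
$$
\end{lemma}

\begin{proof}
Fix the random seed of the scheme, and run it against the following simulated oracle. The oracle keeps counters $j_1,\dots,j_R$, initially zero, and a table of atoms, initially empty. It treats a query with index $i$ in three steps.

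(1) If $i$ is not in the table and $i=I_{b,j_b+1}$ for some $b$ with $j_b<L$, it takes the least such $b$, enters $v_{b,j_b+1}$ at $i$, and increases $j_b$ by one.

(2) If $i$ is still not in the table and the query is a read, it enters $w_i$ at $i$.

(3) It answers according to the table entry at $i$. If there is no entry, it answers $0$.

At any moment, call the following variables \emph{unused}: the $I_{b,j}$ with $j\ge j_b+2$, the $u_{b,j}$ with $j\ge j_b+1$, and the $w_i$ that have not been entered. The oracle has never consulted them. So, given the past, they are still independent and uniform.

Let $G$ be the event that there is no collision and that, in the simulated run, no read names an unused position and no test has $|F(u)|\ge\theta/4$ for an unused vector $u$. A functional of norm at most one has at most $(4/\theta)^p$ coordinates of modulus at least $\theta/4$. Hence
$$
\operatorname{Prob}(G^c)\le\frac{(RL)^2+KRL}n+\frac{(n+RL)^2+nP(n+RL)(4/\theta)^p}{d-d_0}\le0.05
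$$
for large $d$.

On $G$, the simulated run is the real one. Indeed, step (2) is never applied at the position of a link, so all table entries are correct. If a test receives the default answer $0$, then the true atom is either an unused $w_i$ or a link $v_{b,j}$ with $j\ge j_b+2$. It is made of at most two unused vectors, so $|F(g_i)|<\theta/2$, and the true answer is also $0$. Moreover, if $G$ occurs and all links of chain $b$ are read, then $j_b$ reaches $L$.

It remains to bound the probability that $j_b$ reaches $L$ in the simulated run. Let round $j$ consist of the queries made while $j_b=j-1$. Call it \emph{short} if it begins and is completed within $n/2$ queries. When round $j$ begins, $I_{b,j}$ has not been consulted. Consider the continuation in which every comparison with $I_{b,j}$ is declared false. It is independent of $I_{b,j}$, and it agrees with the simulated run until that position is queried. So, given the past, round $j$ is short with probability at most $1/2$. The number of short rounds is thus dominated by a binomial variable with parameters $8P$ and $1/2$.

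If all $8P$ rounds are completed within $nP$ queries, then fewer than $2P$ of them take more than $n/2$ queries. At least $6P+1$ are then short. By Hoeffding's inequality, this has probability at most
$$
\exp\big(-2(2P+1)^2/(8P)\big)\le e^{-2}.
$$
Averaging over the seed completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume that $N>L$, since otherwise $\sigma_L(a)_q=0$. Let $R=d_0=\lfloor N/L\rfloor$, let $u_{b,0}$ be the $b$-th coordinate vector, and put
$$
\alpha_b=a_{bL},\qquad y=2^{-1/q}\sum_{b=1}^R\alpha_bu_{b,0}.
$$
We have $2^{-1/q}u_{b,0}=v_{b,1}+\dots+v_{b,L-1}+2^{-1/q}v_{b,L}$. So the coefficient of $v_{b,j}$ in $y$ is at most $\alpha_b\le a_{(b-1)L+j}$, as required. Since $a$ is nonincreasing,
\begin{equation}\label{blocks}
L\sum_{b=1}^R\alpha_b^q\ge\sum_{i\ge L}a_i^q\ge\sigma_L(a)_q^q .
\end{equation}

Suppose that there is no collision and that $v_{b,j}$ is the first unread link of chain $b$. The sum of the $j$ coordinates corresponding to $u_{b,0},\dots,u_{b,j-1}$ vanishes on every atom except $v_{b,j}$. It therefore vanishes on the output $f$. So these $j$ coordinates of $y-f$ add up to $2^{-1/q}\alpha_b$. By H\"older's inequality, they contribute at least $L^{1-q}\alpha_b^q/2$ to $\|y-f\|^q$. Different chains use disjoint coordinates.

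Give chain $b$ the weight $\alpha_b^q$. By Lemma \ref{chain} and Markov's inequality, with probability at least $0.95-2e^{-2}>2/3$, the event $G$ occurs and the completely read chains carry at most half of the total weight. In that case (\ref{blocks}) gives
$$
\|y-f\|^q\ge\frac{L^{1-q}}4\sum_b\alpha_b^q\ge\frac{\sigma_L(a)_q^q}{4L^q},
$$
so $\|y-f\|\ge\sigma_L(a)_q/(4L)$. By averaging, some fixed collision-free dictionary has this property with probability at least $2/3$ over the seed.

Finally, a scheme that attains error $\varepsilon$ with probability greater than $1/3$ must have $\sigma_{8P}(a)_q\le32P\varepsilon$. Taking $s=8P$ gives $\Lambda_q(a,\varepsilon)\le40P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weak}]
Take $q=2$, $R=1$ and $d_0=N_0$, and drop the index $b$. Append the coordinate vectors $e_1,\dots,e_{N_0}$ to the dictionary. We may reveal them to the scheme, so Lemma \ref{chain} still applies. Let
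$$
y=\frac{e_1+\dots+e_{N_0}}{N_0},\qquad u_0=\frac y{\|y\|}.
$$
After $v_1,\dots,v_j$ have been selected, with $j<L$, the residual is
$$
r_j=\frac{\|y\|}{j+1}(u_0+\dots+u_j).
$$
Its correlation with $v_{j+1}$ is at least $\|y\|/(\sqrt2(j+1))$. Its correlation with each $e_i$, $i\le N_0$, is $\|y\|/(\sqrt{N_0}(j+1))$, and it is orthogonal to all other atoms. Since $N_0>2/\omega^2$, the only admissible choice is $v_{j+1}$.

Thus the $\omega$-weak OGL must follow the chain. Until it has selected every link, its error is at least
$$
\frac{\|y\|}{\sqrt L}=\frac1{\sqrt{8N_0P}}\ge\frac\omega{5\sqrt P}.
$$
By Lemma \ref{chain}, with probability at least $0.95-e^{-2}>2/3$ there is no collision and some link is unread. Averaging gives a fixed dictionary.
\end{proof}

\section{Concluding Remarks}

The threshold metric of \cite{XLZX} has an essential advantage over steepest descent. At the same worst-case sparsity, it reduces the number of sweeps to its square root in any order, and to its cube root under reshuffling. With reshuffling, its cost is optimal for every coefficient sequence in the model of Section 2.3. We close with two remarks on the scope of these results.

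\begin{remark}
Lemma \ref{hitting} allows any threshold below (\ref{active}), in particular the constant threshold $\delta=\varepsilon/(4\B)$ in a Hilbert space. If indices are drawn independently and uniformly, each draw taking time $1/n$, then Lemma \ref{sampling} holds with equality, by conditioning on the past. The accepted atom is then a uniformly random active atom. So the bound on sweeps in Theorem \ref{upper} also holds for the scheme called $\delta$-TOGLR in the experiments of \cite{XLZX}, implemented by rejection sampling. The varying threshold is needed only for our bounds on the number of atoms.
\end{remark}

\begin{remark}
We have counted accesses to atoms. The least squares updates have a cost that is independent of $n$ and is the same as in OGL for the same number of atoms. The lower bounds concern high-dimensional spaces and tests of finite precision. They do not cover methods that sketch the dictionary in exact arithmetic. We do not claim that the numbers of sweeps in Theorems \ref{entropy} and \ref{learning} are optimal, and it would be interesting to decide whether they are.
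\end{remark}

\end{document}
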